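# A Sharp Dimension Threshold for the Diffusion Approximation of Evolution Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolution strategies (ES) are now run on models with billions of parameters, but the stochastic differential equation (SDE) of Yokoi and Sato [2026] for Z-score-normalized ES has been justified only for a fixed dimension, a fixed reward, and smooth test functions. We determine how its error depends on the dimension $D$. Let $h=\alpha/\sigma^2$, where $\alpha$ is the step size and $\sigma$ is the perturbation scale, and fix the population size and the horizon. The Wasserstein-1 distance between ES and the SDE is then $O\big(\sigma(h+e^{-\pi^2/(h^4D)})\big)$, uniformly over dimensions and over bounded measurable rewards whose batches are fully tied with probability $O(1/D)$. Smooth rewards give a matching lower bound, up to the constant in the exponent. First-order accuracy therefore persists up to $D$ of order $h^{-4}/\log(1/h)$, and the SDE is uniformly consistent exactly when $h^4D\to0$. Its Euler–Maruyama chain stays first-order accurate in every dimension. The earlier first-order theorem follows in full, including rewards with frequent ties.

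## 1 Introduction

ES [Salimans et al., 2017] fine-tunes large language models (LLMs) from a few dozen reward evaluations per iteration [Qiu et al., 2026]. Yokoi and Sato [2026, Theorem 3.1] base their theory of this algorithm on an SDE with the exact mean and covariance of one update. They prove a weak error of $O(\alpha)$ when all other quantities are held fixed.

That theorem leaves three questions open. (a) *Uniformity*: its proof confines both processes to a neighborhood of an ordinary differential equation (ODE) trajectory. The displacement has order $\sigma\sqrt{hD}$, so this confinement is lost once $D\gg1/h$. Does the approximation survive? (b) *Fluctuations*: the ODE satisfies the same weak bound. Does the SDE reproduce the law of the iterate in a metric that detects the noise? (c) *Range of validity*: is there a dimension beyond which the SDE is wrong?

We answer these questions by comparing both processes with Gaussian processes whose coefficients are smoothed over the noise accumulated so far.

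**(C1) A uniform Wasserstein bound.** We bound the error for all Lipschitz functions of the full parameter vector. When ties are rare, the constant is independent of the dimension and the reward (Theorem 3.2).

**(C2) A sharp threshold.** If $h^4D$ does not tend to zero, even the means of ES and the SDE can remain a constant multiple of $\sigma$ apart (Theorem 3.4).

**(C3) A model for every dimension.** Freezing the SDE coefficients during each iteration gives error $O(\sigma h)$ with no restriction on $D$ (Theorem 3.2).

## 2 Related Work

**ES in high dimension.** The closest work is Yokoi and Sato [2026]. Their Theorem A.3 adds a drift correction and obtains second-order weak accuracy, again for fixed $D$ and a fixed reward. Their Proposition A.5 writes the update as a Gaussian matrix applied to a data-dependent vector in order to bound the mean and the covariance trace. We start from that representation. Hoy et al. [2026] compute update statistics on flat, linear, and quadratic landscapes, and Sarkar et al. [2026] study high-dimensional population limits under shrinking perturbations.

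**Diffusion approximations.** Weak SDE approximation of stochastic gradient methods was developed by Li et al. [2019] and extended to Hilbert spaces by Cerrai et al. [2026]. Jia and Ouyang [2026] treat two-point zeroth-order descent on smooth objectives, with dimension-dependent constants. For stochastic approximation attracted to a stable root, Haque et al. [2026] prove a Gaussian approximation with Wasserstein error $O(\alpha\log(1/\alpha))$ in the original coordinates, after a transient. Seo [2026] and Zhang and Xie [2026] obtain logarithm-free stationary bounds. We know of no earlier result that locates the dimension threshold for ES.

**Gaussian approximation tools.** Raič [2018] proves a logarithm-free Wasserstein central limit theorem for independent vectors, and Fang et al. [2026] treat martingales. Bounds based on third absolute moments do not suffice here, since those moments have order $D^{3/2}$. We use Hermite coefficients instead, within Lindeberg's method and the inductive device of Bolthausen [1982]. We also use an increment argument of Schechtman [2006], heat-semigroup interpolation, and the Abel–Plana contour formula. Our lower bound is a step-size resonance, a phenomenon familiar from oscillatory ODEs [Hairer et al., 2006].

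## 3 Formulation and Main Results

### 3.1 Problem Setting

Let $R:\mathbb R^D\to\mathbb R$ be bounded and Borel, let $N\ge2$, and let $\theta_0$ be deterministic. At a state $\theta$, ES draws independent $\epsilon_1,\dots,\epsilon_N\sim\mathcal N(0,I)$ and evaluates $R_i=R(\theta+\sigma\epsilon_i)$. With batch mean $\mu_R$ and batch variance $s_R^2=N^{-1}\sum_i(R_i-\mu_R)^2$, the update is

$$\theta_{k+1}=\theta_k+\alpha\hat g(\theta_k),\qquad \hat g(\theta)=\frac1{\sigma N}\sum_{i=1}^NF_i\epsilon_i,\qquad F_i=\frac{R_i-\mu_R}{s_R}.\tag{1}$$

A batch is *tied* if $s_R=0$, and then all $F_i$ are zero. Let $q(\theta)$ be the probability of a tied batch.

**Assumption 3.1** (Tie parameter)**.** The number $\kappa\ge1$ satisfies $D\sup_\theta q(\theta)\le\kappa$ and $1-q(\theta_0)\ge1/\kappa$.

Call $R$ *tie-free* if its level sets are Lebesgue null. Such a reward has $\kappa=1$, however irregular it is. Every reward of positive population variance, which is the class considered by Yokoi and Sato, satisfies the assumption with $\kappa=\max\{D,(1-q(\theta_0))^{-1}\}$.

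### 3.2 Uniform SDE Approximation

Put $b_N=\mathbb E\hat g$ and $\Sigma_N=\operatorname{Cov}\hat g$. The SDE and its Euler–Maruyama chain start from $\theta_0$ and satisfy

$$\begin{aligned}d\Theta_t&=b_N(\Theta_t)\,dt+\sqrt\alpha\,\Sigma_N(\Theta_t)^{1/2}dW_t,\\ \widehat\Theta_{k+1}&=\widehat\Theta_k+\alpha b_N(\widehat\Theta_k)+\alpha\Sigma_N(\widehat\Theta_k)^{1/2}Z_k,\end{aligned}\tag{2}$$

where the $Z_k$ are independent standard Gaussian vectors. Write $\mathcal W_1(X,Y)$ for the supremum of $|\mathbb Ef(X)-\mathbb Ef(Y)|$ over functions $f$ that are 1-Lipschitz in the Euclidean norm. Set $h=\alpha/\sigma^2$ and $K=\lfloor T/h\rfloor$, so that the horizon in (2) is $\sigma^2T$.

**Theorem 3.2** (Uniform approximation of ES)**.** *For every $N\ge2$, $T>0$, and $\kappa\ge1$ there are $C,h_0>0$ with the following property. For all $D,R,\sigma,\theta_0$ satisfying Assumption 3.1 and all $h\le h_0$,*

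$$\max_{k\le K}\mathcal W_1(\theta_k,\Theta_{k\alpha})\le C\sigma\Big(h+e^{-\pi^2/(h^4D)}\Big),\tag{3}$$

$$\max_{k\le K}\mathcal W_1(\theta_k,\widehat\Theta_k)\le C\sigma h.\tag{4}$$

The proof shows that $\theta_K$ fluctuates on the scale $\sigma\sqrt h$ in every direction. An error of order $\sigma h$ in $\mathcal W_1$ therefore resolves the noise, and no deterministic path attains it.

**Corollary 3.3** (Fixed problems)**.** *Fix $R,D,N,\sigma,T,\theta_0$, with positive population reward variance. For every locally Lipschitz $f$ of polynomial growth, $\max_{k\le K}|\mathbb Ef(\theta_k)-\mathbb Ef(\Theta_{k\alpha})|=O(\alpha)$.*

This contains Theorem 3.1 of Yokoi and Sato, which requires $f\in C^2$.

### 3.3 Sharpness and Dimension Regimes

**Theorem 3.4** (Lower bounds)**.** *Fix $N\ge2$ and $T>0$. There are $c,C,h_0>0$ such that the following hold for all $h\le h_0$, $D\ge3$, $\sigma$, and $\theta_0$.*

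*(i) Some smooth, bounded, tie-free reward, depending on $h$ and $D$, satisfies*

$$\max_{k\le K}\|\mathbb E\theta_k-\mathbb E\Theta_{k\alpha}\|\ge\sigma\Big(c\,e^{-4\pi^2N^2/(h^4(D-2))}-Ch\Big).$$

*This remains true if the second-order correction $-\frac\alpha2(\nabla b_N)b_N$ is added to the SDE drift.*

*(ii) Some smooth, bounded, tie-free reward satisfies $\mathcal W_1(\theta_1,\Theta_\alpha)\ge c\sigma h$.*

*(iii) If $D\ge C$, some binary reward with $q(\theta_0)=2^{1-N}$ satisfies $\mathcal W_1(\theta_1,\Theta_\alpha)\ge c\sigma h\sqrt D$.*

Part (iii) shows that a dimension-free constant requires some condition on ties.

Let $\mathcal E(h,D)$ be the supremum over tie-free rewards of the left side of (3), divided by $\sigma$, and put $\Lambda=h^4D$. For $D\ge3$ and small $h$, the two theorems give

$$c\big(h+e^{-12\pi^2N^2/\Lambda}\big)\le\mathcal E(h,D)\le C\big(h+e^{-\pi^2/\Lambda}\big).\tag{5}$$

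As $h\to0$, this distinguishes three regimes.

**First-Order Regime.** If $\Lambda\log(1/h)\le\pi^2$, then $\mathcal E\asymp h$.

**Transition Regime.** If $\Lambda\to0$ and $\Lambda\log(1/h)\to\infty$, then $\mathcal E$ tends to zero more slowly than every positive power of $h$.

**Resonant Regime.** If $\Lambda$ is bounded away from zero, then $\mathcal E\asymp1$.

## 4 Theoretical Analysis

From now on, $c$, $C$, and the constants in $O(\cdot)$ depend only on $N,T,\kappa$ unless stated otherwise. We take $h_0\le\min\{1,T/2\}$. Matrices and tensors carry the Frobenius norm. We write $Z$ for a standard Gaussian vector and $P_s\phi(x)=\mathbb E\phi(x+\sqrt sZ)$ for the heat semigroup.

### 4.1 The Normalized Chain

Put $n=N-1$, $x=\sqrt N(\theta-\theta_0)/\sigma$, and $E=[\epsilon_1,\dots,\epsilon_N]$. Let the columns of $U\in\mathbb R^{N\times n}$ be an orthonormal basis of $\mathbf 1^\perp$. Then $Z=E\mathbf 1/\sqrt N$ and $G=EU$ are independent and have independent standard Gaussian entries. The evaluated points are the columns of

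$$\big(\theta_0+\sigma(x+Z)/\sqrt N\big)\mathbf 1^\top+\sigma GU^\top.$$

Hence $w=U^\top F/\sqrt N$ is a Borel function of $(x+Z,G)$. It vanishes on tied batches and is a unit vector otherwise. Since $F\perp\mathbf 1$, Equation (1) becomes

$$x_{k+1}=x_k+h\,\xi(x_k),\qquad \xi(x)=G\,w(x+Z,G),\qquad x_0=0,\tag{6}$$

with a fresh pair $(Z,G)$ at each step. Let $b=\mathbb E\xi$ and $\Sigma=\operatorname{Cov}\xi$, and regard $q$ as a function of $x$. After dividing time by $\sigma^2$, both models in (2) take the form

$$dX_t=b(X_{t^*})\,dt+\sqrt h\,\Sigma(X_{t^*})^{1/2}dW_t,\qquad X_0=0.\tag{7}$$

The *continuous clock* $t^*=t$ gives the SDE. The *grid clock* $t^*=h\lfloor t/h\rfloor$ gives the Euler–Maruyama chain at the times $kh$.

### 4.2 Gaussian Reference Processes

A Taylor expansion about a deterministic path loses powers of the displacement $\sqrt{hD}$. We instead average the coefficients over an isotropic Gaussian of variance $ht$. For either clock, let $m_0=\Gamma_0=0$ and

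$$\begin{gathered}\dot m_t=P_{ht^*}b(m_{t^*}),\qquad J_t=P_{ht}\nabla b(m_t),\qquad S_t=P_{ht}\Sigma(m_t),\\ d\Gamma_t=J_{t^*}\Gamma_{t^*}\,dt+\sqrt h\,S_{t^*}^{1/2}dW_t.\end{gathered}\tag{8}$$

The process $\Gamma$ is centered Gaussian. When both clocks appear together, hats mark the grid clock.

**Proposition 4.1** (Gaussian approximation in every dimension)**.** *For either clock and $t\le T$, $\mathbb E\|X_t-m_t-\Gamma_t\|\le Ch$. For ES and $k\le K$, $\mathcal W_1(x_k,\widehat m_{kh}+\widehat\Gamma_{kh})\le Ch$.*

The proof is in Appendix B. Its main input is that choosing $w$ from a sphere in $\mathbb R^n$ changes each Hermite moment of $Gw$ by an amount bounded independently of $D$ (Appendix A).

### 4.3 Comparison of the Two Clocks

The function $s\mapsto P_sb(m)$ can oscillate at frequencies of order $\sqrt D$. ES samples it with spacing $h^2$, whereas the SDE integrates it. The two can disagree when $h^2\sqrt D$ reaches order one. Appendix C proves that below this scale the additional error is exponentially small.

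**Proposition 4.2** (Aliasing bound)**.** *For $k\le K$,*

$$\mathcal W_1\big(m_{kh}+\Gamma_{kh},\ \widehat m_{kh}+\widehat\Gamma_{kh}\big)\le C\big(h+e^{-\pi^2/\Lambda}\big).$$

*Proof of Theorem 3.2.* Proposition 4.1 with the grid clock and the triangle inequality give (4), after multiplication by $\sigma/\sqrt N$. Proposition 4.1 for ES and for the continuous clock, together with Proposition 4.2, gives (3). □

*Proof of Corollary 3.3.* Here constants may depend on all fixed quantities. Each normalized process is the sum of a drift term of norm at most $\sqrt nT$ (Lemma A.2) and a martingale $M$. The Burkholder–Davis–Gundy inequality gives $\mathbb E\|M\|^p=O(h^{p/2})$ for $p\ge2$.

Choose a smooth compactly supported $\chi$ equal to one on the ball of radius $\sqrt nT+1$. Along either process, $|(1-\chi)f|\le C\|M\|^p$ for some $p\ge2$, so this part contributes $O(h)$. The function $\chi f$ is Lipschitz. Apply (3), noting that $\kappa$ is finite and that $e^{-\pi^2/(h^4D)}=O(h)$ for fixed $D$. □

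## 5 Discussion

Table 1: **Approximation results for Z-score-normalized ES.** The population size and horizon are fixed in every row.

| Result | Test functions | Dimension and reward | Error |
|---|---|---|---|
| Yokoi and Sato, Theorem 3.1 | $C^2$ | Fixed | $O(\alpha)$ |
| Yokoi and Sato, Theorem A.3 (corrected drift) | $C^3$ | Fixed | $O(\alpha^2)$ |
| This work, SDE | Lipschitz | Uniform given $\kappa$ | $O(\sigma(h+e^{-\pi^2/\Lambda}))$ |
| This work, Euler–Maruyama | Lipschitz | Uniform given $\kappa$ | $O(\sigma h)$ |

**Displacement and evaluation scores.** The distance $\|\theta-\theta_0\|$ is 1-Lipschitz. The $\sigma$-smoothing of any Borel score with values in $[0,1]$ is $(1/\sigma)$-Lipschitz. Theorem 3.2 thus covers both quantities used in the study of forgetting, uniformly over evaluation tasks.

**Choice of model.** In the Resonant Regime, integrating the SDE more accurately can give a worse model of ES. One Euler–Maruyama step per iteration has error $O(\sigma h)$, while the exact solution can have error of order $\sigma$.

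**Discrete rewards.** A finite-valued reward that is constant on large regions can have $\kappa$ of order $D$. Adding $\varepsilon\tanh\theta^{(1)}$ makes it tie-free, because each level set then lies in finitely many hyperplanes. Theorem 3.2 applies to the modified reward with a constant independent of $\varepsilon>0$.

**Limitations.** We have not optimized the dependence of $C$ and $h_0$ on $N,T,\kappa$, and we do not claim that the tie rate $1/D$ is optimal. The two exponents in (5) differ by a factor depending on $N$. The bounds concern single-time laws, and the lower bounds are worst-case statements. The LLM runs of Yokoi and Sato use $h=1/2$, which we do not show to be below $h_0$. We report no experiments.

## 6 Conclusion

For rewards with rare ties, the SDE approximates Z-score-normalized ES to first order in Wasserstein distance up to dimensions of order $h^{-4}/\log(1/h)$. Uniform consistency ends at order $h^{-4}$, where the iteration grid can resonate with the growth of the displacement. The Euler–Maruyama chain shares that grid and remains accurate in every dimension.

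## A One-Step Estimates

### A.1 Preliminaries

Functions take values in finite-dimensional Euclidean spaces, and $[g]_p=\sup_x\|\nabla^pg(x)\|$. We call $\phi$ *regular* if $[\phi]_p\le C_p$ for every $p\ge0$, with $C_p$ depending only on $p,N,T,\kappa$. Sums, tensor products, derivatives, translations, and $P_s$ preserve regularity.

Define the Hermite tensors by $e^{\langle a,z\rangle-\|a\|^2/2}=\sum_p\langle a^{\otimes p},H_p(z)\rangle/p!$. A function with $\|g\|_\gamma^2:=\mathbb E\|g(Z)\|^2<\infty$ has the orthogonal expansion $g=\sum_pg_p$, where

$$g_p=\frac{\langle\bar g_p,H_p\rangle}{p!},\qquad\bar g_p=\nabla^pP_1g(0),\qquad\|g_p\|_\gamma^2=\frac{\|\bar g_p\|^2}{p!}.$$

Parseval's identity gives the standard relations

$$\|\nabla^pP_sA\|^2\le p!\,s^{-p}P_s\|A\|^2,\qquad\|\nabla^rg\|_\gamma^2=\sum_{p\ge r}\frac{p!}{(p-r)!}\|g_p\|_\gamma^2.\tag{9}$$

We also use the standard bound for matrices $A\succeq0$ and $B\succeq\lambda I$ with $\lambda>0$:

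$$\|A^{1/2}-B^{1/2}\|\le\lambda^{-1/2}\|A-B\|.\tag{10}$$

To check it, put $\Delta_0=A^{1/2}-B^{1/2}$ and take the inner product of $A-B=A^{1/2}\Delta_0+\Delta_0B^{1/2}$ with $\Delta_0$.

### A.2 Selection from a Gaussian Matrix

**Lemma A.1** (Selection inequalities)**.** *(a) Every Hermite component $g_p$ satisfies*

$$\mathbb E\sup_{\|w\|=1}\|g_p(Gw)\|^2\le\binom{n+p-1}{p}\|g_p\|_\gamma^2.$$

*(b) Every real 1-Lipschitz $f$ satisfies $\mathbb E\sup_{\|w\|=1}|f(Gw)-\mathbb Ef(Z)|\le C$.*

*Proof.* (a) For unit $w$, we have $\langle a,Gw\rangle=\langle aw^\top,G\rangle$ and $\|a\|=\|aw^\top\|$. By the generating function, $g_p(Gw)$ agrees on the sphere with a homogeneous polynomial of degree $p$ in $w$.

The scalar polynomials of this kind form an orthogonally invariant space of dimension $d_p=\binom{n+p-1}p$. Take an orthonormal basis $(e_j)$ for the uniform probability measure on the sphere. Invariance makes $\sum_je_j(w)^2$ constant, hence equal to $d_p$. By Cauchy–Schwarz, the supremum of $\|g_p(Gw)\|^2$ is at most $d_p$ times its spherical average. Now take expectations, using that $Gw$ is standard Gaussian for fixed $w$.

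(b) We follow Schechtman [2006]. For distinct unit vectors $w,w'$, put $u=(w+w')/2$ and $v=(w-w')/2$. These are orthogonal, so $Gu$ and $Gv$ are independent. Given $Gu$, the difference $f(Gu+Gv)-f(Gu-Gv)$ is an odd, $\|w-w'\|$-Lipschitz function of the standard Gaussian vector $Gv/\|v\|$. Gaussian concentration yields

$$\Pr\{|f(Gw)-f(Gw')|>t\}\le2e^{-t^2/(2\|w-w'\|^2)}.$$

By Dudley's inequality, a continuous process on the unit sphere of $\mathbb R^n$ with these increments has expected oscillation $O(\sqrt n)$ [Vershynin, 2018, Section 8.1]. Finally, $\operatorname{Var}f(Gw)\le1$ for fixed $w$. □

**Lemma A.2** (Coefficient regularity)**.** *We have $\|b\|\le\sqrt n$. The fields $b$, $\Sigma-I$, and $\mu_3:=\mathbb EH_3(\xi-b)$ are regular. Each of $b$, $\nabla b$, and $\Sigma-I$ is a sum of at most two terms $P_rA$, with $r\in\{1/2,1\}$, $A$ bounded, and $\sup P_r\|A\|^2\le C$.*

*Proof.* By (6), $a_p:=\mathbb EH_p(\xi)$ equals $P_1A_p$, where $A_p(y)=\mathbb EH_p(Gw(y,G))$. Let $q_0(y)=\Pr\{w(y,G)=0\}$, so that $q=P_1q_0$.

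Test $A_p(y)$ against unit symmetric tensors and apply Lemma A.1(a) on $\{w\ne0\}$. Since $H_1(0)=0$, $H_2(0)=-I$, and $H_3(0)=0$, this gives

$$\|A_1\|\le\sqrt n,\qquad\|A_2\|\le C+\sqrt D\,q_0,\qquad\|A_3\|\le C.$$

Thus $P_1\|A_2\|^2\le C+2Dq\le C$, and (9) shows that $a_1,a_2,a_3$ are regular. The regularity claims follow from

$$b=a_1,\qquad\Sigma-I=a_2-bb^\top,\qquad\mu_3=\sum_{p=0}^3\binom3p\operatorname{Sym}\big(a_p\otimes(-b)^{\otimes(3-p)}\big).$$

For the last claim, use $\nabla b=P_{1/2}(\nabla P_{1/2}A_1)$ and $bb^\top=P_{1/2}A$, where $A(y)=\mathbb E[A_1(y+Z/\sqrt2)A_1(y-Z/\sqrt2)^\top]$. □

**Lemma A.3** (Hermite remainder)**.** *Let $g$ be smooth with $[g]_p<\infty$ for all $p\ge1$, and let $v$ be deterministic with $\|v\|\le\sqrt n$. Put $\rho_\ell=g-\sum_{p<\ell}g_p$ and $B_\ell=\max_{\ell\le p\le\ell+N}[g]_p$. At every state,*

$$\|\rho_2(\xi-v)\|_{L^2}\le CB_2,\qquad\|\rho_4(\xi-v)\|_{L^1}\le CB_4.$$

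*Proof.* Fix $\ell\in\{2,4\}$ and put $\psi=\rho_\ell(\cdot-v)$. For $p\ge\ell$ we have $[\psi]_p=[g]_p$. The derivatives of $P_1\rho_\ell$ of order below $\ell$ vanish at zero, so Taylor's formula gives

$$\|\bar\psi_p\|=\|\nabla^pP_1\rho_\ell(-v)\|\le CB_\ell\qquad(p<\ell).$$

Together with (9) for $r=\ell$ and $r=\ell+N$, this yields $\sum_p(1+p)^{N+2}\|\psi_p\|_\gamma^2\le CB_\ell^2$. Since $d_p\le(1+p)^{N-2}$, Cauchy–Schwarz gives $\sum_pd_p^{1/2}\|\psi_p\|_\gamma\le CB_\ell$.

By Lemma A.1(a), the series $\sum_p\psi_p(Gw)$ almost surely converges uniformly on the sphere. Its sum equals $\psi(Gw)$ almost surely on a countable dense set, and hence everywhere by continuity. Therefore $\sup_{\|w\|=1}\|\psi(Gw)\|$ has $L^2$ norm at most $CB_\ell$. This handles untied batches.

On a tied batch the remainder is $\psi(0)$. Put $\eta(s)=P_s\psi(0)$. The heat equation gives $\eta'=\frac12P_s\Delta\psi(0)$ and $\eta''=\frac14P_s\Delta^2\psi(0)$, and each trace increases a Frobenius norm by at most $\sqrt D$. Consequently,

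$$\begin{aligned}\ell=2:&\quad\|\psi(0)\|\le\|\eta(1)\|+\sup\|\eta'\|\le C\sqrt D\,B_2,\\ \ell=4:&\quad\|\psi(0)\|\le\|\eta(1)\|+\|\eta'(1)\|+\sup\|\eta''\|\le CD\,B_4.\end{aligned}$$

Ties have probability at most $\kappa/D$, which proves both bounds. □

### A.3 Uniform Ellipticity

The next lemma makes the positivity of the covariance [Yokoi and Sato, 2026, Lemma A.1] uniform in the reward.

**Lemma A.4** (Ellipticity)**.** *The matrix $\Sigma(x)$ is positive definite everywhere. Moreover, $P_s\Sigma(m)\succeq cI$ whenever $\|m\|\le\sqrt nT$ and $0\le s\le T$.*

*Proof.* **One state.** Suppose $1-q(x)\ge c_0>0$. In this step, constants depend only on $c_0$ and $N$. Fix a unit vector $e$, and put $\gamma_i=\langle e,\epsilon_i\rangle$ and $H=\sum_iF_i\gamma_i=\sqrt N\langle e,\xi\rangle$.

A union bound gives $\Pr\{R_1\ne R_2\}\ge c_0/N$. Choose $\delta,L>0$ so that the event

$$R_1\ne R_2,\qquad|\gamma_1-\gamma_2|\ge2\delta,\qquad|\gamma_1|,|\gamma_2|\le L$$

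has probability at least $c_0/(2N)$. Partition $[-L,L]$ into a fixed number of equal intervals of length at most $\delta/(2N^2)$. Some two intervals $\mathcal I,\mathcal I'$, at distance at least $\delta$, satisfy $\Pr\{R_1\ne R_2,\gamma_1\in\mathcal I,\gamma_2\in\mathcal I'\}\ge c$.

Draw two independent groups of $n$ samples. With probability at least $c$, the first group has all its projections in $\mathcal I$, the second has all its projections in $\mathcal I'$, and the $2n$ rewards are not all equal. Consider the $2n$ batches made of one whole group and one sample from the other. On this event, one such batch is untied and has the added sample as a maximum or minimum. To see this, add a sample of overall maximal reward to the opposite group. If that batch is tied, replace the added sample by one of smaller reward from its own group.

In an untied batch some $|F_i|$ is at least one, and $\sum_iF_i=0$. Both extreme weights therefore have absolute value at least $1/N$. Also $\sum_i|F_i|\le N$. Subtracting from all $\gamma_i$ a point of the whole group's interval leaves $H$ unchanged, so this batch has

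$$|H|\ge\frac\delta N-N\frac{\delta}{2N^2}=\frac\delta{2N}.$$

A union bound over the $2n$ batches gives $\Pr\{|H|\ge\delta/(2N)\}\ge c$ for an ordinary batch. On the other hand, $|H|\le N\max_i|\gamma_i|\le\delta/(4N)$ with probability at least $c$. Hence $\operatorname{Var}H\ge c$, and $\Sigma(x)\succeq c(c_0,N)I$.

**Averaging.** A Gaussian change of measure and Cauchy–Schwarz applied to $1-q=P_1(1-q_0)$ give

$$1-q(x)\ge(1-q(0))^2e^{-\|x\|^2}\ge\kappa^{-2}e^{-\|x\|^2}.$$

This proves positivity everywhere. If $D\ge2\kappa$, then $q\le1/2$ everywhere and the second claim follows. If $D<2\kappa$, then $\|m+\sqrt sZ\|\le C$ with probability at least $1/2$, and we apply the first step on that event. □

Thus the coefficients of (7) are bounded and locally Lipschitz, so the SDE has a unique global strong solution. For either clock and $t\le T$,

$$\|m_t\|\le\sqrt nT,\qquad\|J_t\|+\|S_t-I\|\le C,\qquad S_t\succeq cI.\tag{11}$$

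## B Proof of Proposition 4.1

### B.1 Linearization

We treat ES and the two versions of (7) together. For ES, put $X_{jh}=x_j$, use the grid clock and only grid times, and read all integrals as left-endpoint sums. In all three cases $Y=X-m$ satisfies

$$dY_r=\beta_{r^*}\,dr+dM_r,\qquad\beta_r=b(X_r)-P_{hr}b(m_r),$$

where $M$ is a martingale. Since $\|\Sigma\|_{\rm op}\le C$, every bounded adapted matrix process $B$ satisfies

$$\mathbb E\Big\|\int_0^tB_r\,dM_r\Big\|^2\le Ch\int_0^t\mathbb E\|B_r\|^2\,dr.\tag{12}$$

**Lemma B.1** (Expansion of regular fields)**.** *For regular $\phi$ and $t\le T$,*

$$\phi(X_t)=P_{ht}\phi(m_t)+O_{L^2}(\sqrt h),\tag{13}$$

$$\phi(X_t)=P_{ht}\phi(m_t)+P_{ht}\nabla\phi(m_t)\,Y_t+O_{L^1}(h).\tag{14}$$

*Proof.* Fix $t$ and put $u_r(y)=P_{h(t-r)}\phi(m_t+y)$. We first show that

$$\phi(X_t)-P_{ht}\phi(m_t)=\int_0^t\nabla u_r(Y_r)\,dY_r+O_{L^2}(h).\tag{15}$$

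For (7), Itô's formula and $\partial_ru_r=-\frac h2\Delta u_r$ leave the remainder $\frac h2\int_0^t\langle\nabla^2u_r(Y_r),\Sigma(X_{r^*})-I\rangle\,dr$. This is $O(h)$ by Lemma A.2.

For ES, condition on the past at $r=jh$. Apply Lemma A.3 to $g(z)=u_{r+h}(Y_r+hz)$ and $v=P_{hr}b(m_r)$. Here $\bar g_0=u_r(Y_r)$, $\bar g_1=h\nabla u_r(Y_r)$, and $B_2\le Ch^2$. Hence

$$u_{r+h}(Y_{r+h})-u_r(Y_r)=\nabla u_r(Y_r)(Y_{r+h}-Y_r)+O_{L^2}(h^2).$$

Summing at most $T/h$ terms proves (15).

By (12) and (15),

$$\|\phi(X_t)-P_{ht}\phi(m_t)\|_{L^2}\le C\sqrt h+C\int_0^t\|\beta_{r^*}\|_{L^2}\,dr.$$

Taking $\phi=b$ and using Gronwall's inequality gives $\|\beta_t\|_{L^2}\le C\sqrt h$. Substituting this back proves (13).

Next apply (13) at time $r$ to the regular field $x\mapsto\nabla u_r(x-m_r)$. It shows that $B_r:=\nabla u_r(Y_r)-P_{ht}\nabla\phi(m_t)$ is $O_{L^2}(\sqrt h)$. By (15), the remainder in (14) is $\int_0^tB_r\beta_{r^*}dr+\int_0^tB_r\,dM_r+O_{L^2}(h)$. Cauchy–Schwarz bounds the first integral by $Ch$ in $L^1$, and (12) bounds the second by $Ch$ in $L^2$. □

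### B.2 The Diffusions

Subtracting (8) from (7) gives

$$\begin{aligned}Y_t-\Gamma_t={}&\int_0^tJ_{r^*}(Y_{r^*}-\Gamma_{r^*})\,dr+\int_0^t(\beta_{r^*}-J_{r^*}Y_{r^*})\,dr\\&+\sqrt h\int_0^t\big(\Sigma(X_{r^*})^{1/2}-S_{r^*}^{1/2}\big)\,dW_r.\end{aligned}$$

The second term is $O_{L^1}(h)$ by (14). The third is $O_{L^2}(h)$ by Itô's isometry, (10), (11), and (13) for $\Sigma-I$. Gronwall's inequality proves $\mathbb E\|Y_t-\Gamma_t\|\le Ch$.

An additional drift of norm $O(h)$ in (7) adds only $O(h)$ to each estimate in Lemma B.1 and to the last display. The conclusion therefore also holds, with the same $m$ and $\Gamma$, for the corrected drift $b-\frac h2(\nabla b)b$.

### B.3 The ES Chain

Index grid quantities by $j$ in place of $jh$, and put $\zeta_j=\xi(x_j)-b(x_j)$. By (14),

$$Y_{j+1}=(I+hJ_j)Y_j+h\zeta_j+O_{L^1}(h^2).$$

Fix $k\le K$ and let $\Phi_j=(I+hJ_{k-1})\cdots(I+hJ_{j+1})$. These matrices are deterministic, and $\|\Phi_j^{\pm1}\|_{\rm op}\le C$ when $h_0$ is small. With standard Gaussian vectors $Z_j$, independent of each other and of the chain, define

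$$L_l=h\sum_{j<l}\Phi_j\zeta_j,\qquad L'_l=h\sum_{j<l}\Phi_jS_j^{1/2}Z_j,\qquad\delta=\max_{l\le k}\mathcal W_1(L_l,L'_l)<\infty.$$

Then $\mathbb E\|Y_k-L_k\|\le Ch$, and $L'_k$ has the law of $\widehat\Gamma_{kh}$. It remains to prove $\delta\le Ch$.

**Smoothing.** Let $f$ be 1-Lipschitz, and let $u$ be its convolution with a centered Gaussian law of covariance at least $sI$. Then $u=P_s\tilde f$ for a 1-Lipschitz $\tilde f$. Applying (9) to $\nabla\tilde f$ gives

$$[u]_p\le C_p\,s^{(1-p)/2},\qquad p\ge1.\tag{16}$$

**Replacement.** Fix $l\le k$. For $j<l$, put

$$i=l-j-1,\qquad u(y)=\mathbb Ef(y+L'_l-L'_{j+1}),\qquad g(z)=u(L_j+h\Phi_jz).$$

Telescoping gives $\mathbb Ef(L_l)-\mathbb Ef(L'_l)=\sum_{j<l}e_j$, where $e_j=\mathbb E[g(\zeta_j)-g(S_j^{1/2}Z_j)]$. Write $\mathbb E_j$ for expectation given $x_0,\dots,x_j$. This conditioning fixes $g$.

The function $g$ is $Ch$-Lipschitz. Lemma A.1(b), together with $\|b\|\le\sqrt n$ and $q\,\mathbb E\|Z\|\le\kappa$, gives $|\mathbb E_jg(\zeta_j)-\bar g_0|\le Ch$. The bound $\|S_j^{1/2}-I\|\le C$ gives the same estimate for the Gaussian increment. Hence

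$$|e_j|\le Ch\qquad\text{for every }j.\tag{17}$$

For $i\ge1$, the covariance of $L'_l-L'_{j+1}$ is at least $cih^2I$. Thus (16) gives $[g]_p\le C_phi^{(1-p)/2}$. Lemma A.3 with $v=b(x_j)$ yields

$$\mathbb E_jg(\zeta_j)=\bar g_0+\tfrac12\langle\bar g_2,\Sigma(x_j)-I\rangle+\tfrac16\langle\bar g_3,\mu_3(x_j)\rangle+O(hi^{-3/2}).$$

For the Gaussian increment, consider the expectation of $g$ under $\mathcal N(0,I+r(S_j-I))$ for $0\le r\le1$. Its derivative at $r=0$ is $\frac12\langle\bar g_2,S_j-I\rangle$, and its second derivative is bounded by $\frac14\|S_j-I\|^2[g]_4$. Therefore

$$\mathbb E_jg(S_j^{1/2}Z_j)=\bar g_0+\tfrac12\langle\bar g_2,S_j-I\rangle+O(hi^{-3/2}).$$

Let $\nu_j=P_{jh^2}\mu_3(m_j)$, a deterministic tensor of norm at most $C$. Subtracting and applying (13) to $\Sigma-I$ and $\mu_3$ gives

$$e_j=\tfrac16\mathbb E\langle\bar g_3,\nu_j\rangle+O\big(h^{3/2}i^{-1/2}+hi^{-3/2}\big).$$

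**Third-order term.** We have $\langle\bar g_3,\nu_j\rangle=\psi(L_j)$ for the deterministic function

$$\psi(y)=\mathbb E\big\langle\nabla^3u(y+h\Phi_jZ),\,(h\Phi_j)^{\otimes3}\nu_j\big\rangle.$$

Its Lipschitz constant is at most $Ch^3[u]_4\le Ci^{-3/2}$. Hence $|\mathbb E\psi(L_j)-\mathbb E\psi(L'_j)|\le C\delta i^{-3/2}$.

In $\mathbb E\psi(L'_j)$, the function $f$ is smoothed by $L'_j+h\Phi_jZ+L'_l-L'_{j+1}$, whose covariance is at least $clh^2I$. By (16), $|\mathbb E\psi(L'_j)|\le Ch/l$. Altogether,

$$|e_j|\le C\big(h/l+h^{3/2}i^{-1/2}+(h+\delta)i^{-3/2}\big).\tag{18}$$

For an integer $i_0\ge1$, use (17) when $i<i_0$ and (18) otherwise. Sum over $j$, use $lh\le T$, and take the supremum over $f$ and $l$. This gives

$$\delta\le Ci_0h+Ci_0^{-1/2}\delta,$$

with $C$ independent of $i_0$. Choosing $i_0$ so that $Ci_0^{-1/2}\le1/2$ proves $\delta\le Ch$. □

## C Proof of Proposition 4.2

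Write $\varepsilon=h+e^{-\pi^2/\Lambda}$.

**Complex heat time.** Let $P_rA$ be one of the terms in Lemma A.2. For $\operatorname{Re}\tau\ge r$, the kernel $p_\tau(y)=(2\pi\tau)^{-D/2}e^{-\|y\|^2/(2\tau)}$ satisfies

$$|p_\tau|=(|\tau|/\operatorname{Re}\tau)^{D/2}\,p_{\tau'},\qquad\tau'=|\tau|^2/\operatorname{Re}\tau\ge r.$$

Convolution with $p_\tau$ extends $P_\tau A$ holomorphically. For a function $\vartheta$ of modulus one,

$$\begin{aligned}P_\tau A(x)&=(|\tau|/\operatorname{Re}\tau)^{D/2}\,\mathbb E\big[\vartheta(Z)A(x+\sqrt{\tau'}Z)\big],\\ \nabla P_\tau A(x)&=(|\tau|/\operatorname{Re}\tau)^{D/2}\,\frac{\sqrt{\tau'}}{\tau}\,\mathbb E\big[\vartheta(Z)A(x+\sqrt{\tau'}Z)\otimes Z\big].\end{aligned}$$

By Bessel's inequality, both expectations have norm at most $(P_{\tau'}\|A\|^2)^{1/2}\le C$. Also $\sqrt{\tau'}/|\tau|\le\sqrt2$. For $\tau=r+h^2z$ with $\operatorname{Re}z\ge0$, the common prefactor is at most $(1+4h^4(\operatorname{Im}z)^2)^{D/4}$. Thus, for $\phi\in\{b,\nabla b,\Sigma-I\}$,

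$$\|P_{h^2z}\phi(x)\|+\|\nabla P_{h^2z}\phi(x)\|\le Ce^{\Lambda(\operatorname{Im}z)^2}.\tag{19}$$

**Quadrature.** Let $f$ be holomorphic near $\{\operatorname{Re}z\ge0\}$ with $\|f(z)\|\le e^{\Lambda(\operatorname{Im}z)^2}$ there. We claim that

$$\Big\|\sum_{j=0}^{k-1}f(j)-\int_0^kf\Big\|\le C\big(1+ke^{-\pi^2/\Lambda}\big).\tag{20}$$

If $\Lambda>\pi$ or $k\le1$, the trivial bound $2k$ suffices. Otherwise put $y_0=\pi/\Lambda\ge1$. Let $\mathcal C_+$ and $\mathcal C_-$ run from $1/2$ to $k-1/2$ along the upper and lower halves of the boundary of $[1/2,k-1/2]+\mathrm i[-y_0,y_0]$. The residue theorem for $\pi f(z)\cot\pi z$ gives the Abel–Plana identity

$$\sum_{j=1}^{k-1}f(j)-\int_{1/2}^{k-1/2}f=\int_{\mathcal C_+}\frac{f(z)\,dz}{e^{-2\pi\mathrm iz}-1}+\int_{\mathcal C_-}\frac{f(z)\,dz}{e^{2\pi\mathrm iz}-1}.$$

On the vertical sides, at height $y$, the denominators have modulus $e^{2\pi|y|}+1$. Since $\Lambda y^2\le\pi|y|$, the integrands are bounded by $e^{-\pi|y|}$. On the horizontal sides they are bounded by $e^{\pi y_0}/(e^{2\pi y_0}-1)\le2e^{-\pi^2/\Lambda}$. The omitted term $f(0)$ and the two end intervals contribute at most $2$. This proves (20).

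Combining (19) and (20), for $k\le K$ and the same three fields,

$$\Big[h\sum_{j<k}P_{jh^2}\phi-\int_0^{kh}P_{hr}\phi\,dr\Big]_p\le C\varepsilon,\qquad p=0,1.\tag{21}$$

**Means and covariances.** Write $\operatorname{Cov}\Gamma_t=hQ_t$ and $Q_t=tI+V_t$, and likewise with hats. Again indexing grid times by integers, (8) gives

$$\dot Q=JQ+QJ^\top+S,\qquad\widehat Q_{j+1}=(I+h\widehat J_j)\widehat Q_j(I+h\widehat J_j)^\top+h\widehat S_j.$$

By (11) and Gronwall's inequality, $Q$ and $\widehat Q$ have operator norm at most $C$. The same equations then give $\|V\|,\|\widehat V\|\le C$. For $y=(t,m,V)$, define

$$\mathbf f(s,y)=\Big(1,\ P_sb(m),\ P_s\nabla b(m)(tI+V)+(tI+V)P_s\nabla b(m)^\top+P_s\Sigma(m)-I\Big).$$

The two trajectories start at zero, stay in a ball of radius $C$, and satisfy

$$\dot y_t=\mathbf f(ht,y_t),\qquad\widehat y_{j+1}=\widehat y_j+h\mathbf f(jh^2,\widehat y_j)+O(h^2).$$

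On that ball, $\mathbf f(s,\cdot)$ has supremum norm and Lipschitz constant at most $C$. By (21), the function

$$\Psi_k(y)=h\sum_{j<k}\mathbf f(jh^2,y)-\int_0^{kh}\mathbf f(hr,y)\,dr$$

has supremum norm and Lipschitz constant at most $C\varepsilon$ there. Freezing the second argument of $\mathbf f$ over one step of the continuous trajectory gives

$$y_{j+1}-y_j=h\mathbf f(jh^2,y_j)-(\Psi_{j+1}-\Psi_j)(y_j)+O(h^2).$$

Since $\|y_{j+1}-y_j\|\le Ch$, summation by parts yields

$$\sum_{j<k}(\Psi_{j+1}-\Psi_j)(y_j)=\Psi_k(y_k)-\sum_{j<k}\big(\Psi_{j+1}(y_{j+1})-\Psi_{j+1}(y_j)\big)=O(\varepsilon).$$

Hence $\|y_k-\widehat y_k\|\le C\varepsilon+Ch\sum_{j<k}\|y_j-\widehat y_j\|$, and Gronwall's inequality gives $\|y_k-\widehat y_k\|\le C\varepsilon$.

For $k\ge1$ we have $\widehat Q_k\succeq h\widehat S_{k-1}\succeq chI$. Couple the two Gaussian laws through the same standard Gaussian vector. By (10), their distance is at most

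$$\|m_k-\widehat m_k\|+\sqrt h\,\|Q_k^{1/2}-\widehat Q_k^{1/2}\|\le C\|y_k-\widehat y_k\|\le C\varepsilon.\qquad\square$$

## D Proof of Theorem 3.4

By translating and rescaling the argument of the reward, we may take $\theta_0=0$ and $\sigma=1$. We use the identity

$$\sum_iF_i\gamma_i=\frac1{2N}\sum_{i,j}(F_i-F_j)(\gamma_i-\gamma_j).\tag{22}$$

Its right side is almost surely positive when the $\gamma_i$ are independent standard Gaussians and $R_i=\tanh\gamma_i$.

**(i) A resonant reward.** Put $d=D-2$ and write $\theta=(u,v)\in\mathbb C\times\mathbb R^d$, with the real inner product on $\mathbb C=\mathbb R^2$. Define

$$\omega=\frac{2\pi N}{h^2d},\qquad e(v)=e^{\mathrm i\omega(\|v\|^2-d)},\qquad R(u,v)=\tanh\langle e(v),u\rangle.$$

This reward is smooth and bounded. For fixed $v$ its level sets in $u$ are lines, so it is tie-free. Let $a=e^{-\omega^2d}$, which is the exponential in the statement. We may assume $a>h$, since otherwise the claim holds whenever $C\ge c$.

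At $\theta=(0,v)$, put $e_j=e(v+\epsilon_j^v)$ and write $\epsilon^u_j=(\gamma_j+\mathrm i\gamma_j')e_j$. By rotational invariance, the $\gamma_j,\gamma'_j$ are independent standard Gaussians, independent of all the $e_j$. The rewards are $\tanh\gamma_j$. The $u$-component of the mean of $\xi$ is therefore exactly

$$\lambda_N\,\mathbb Ee(v+Z'),\qquad\lambda_N=N^{-1/2}\,\mathbb E\sum_jF_j\gamma_j,\qquad Z'\sim\mathcal N(0,I_d).$$

The constant $\lambda_N$ depends only on $N$ and is positive by (22).

Because $R$ is even in $v$, both paths $m$ and $\widehat m$ stay in $\mathbb C\times\{0\}$. In normalized coordinates they are driven by $f(t,u)=P_{ht}b^u(u,0)$, which is $C$-Lipschitz in $u$. Since $[b]_2\le C$, omitting the smoothing in the two $u$-coordinates changes $f$ by $O(h)$. With $\rho=1+ht/N$, the characteristic function of the chi-squared law gives

$$f(t,0)=\lambda_N\,e^{-\mathrm i\omega d}(1-2\mathrm i\omega\rho)^{-d/2}+O(h).$$

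The assumption $a>h$ means $\omega^2d<\log(1/h)$. It follows that $\omega\le h^2\log(1/h)$ and $\omega^3d\le h$ for small $h$. The logarithm of the factor multiplying $\lambda_N$ is thus

$$\mathrm i\omega d(\rho-1)-\omega^2d\rho^2+O(h).$$

We have $\omega d(\rho-1)=2\pi t/h$ and $|a^{\rho^2}-a|\le(\rho^2-1)a\log(1/a)\le Ch$. Therefore

$$f(t,0)=\lambda_N\,a\,e^{2\pi\mathrm it/h}+O(h),\qquad0\le t\le T.\tag{23}$$

The integral of (23) over any $[0,t]$ is $O(h)$. Hence $|m_t|\le Ch+C\int_0^t|m_r|\,dr$, which gives $|m_t|\le Ch$.

At grid times, however, (23) equals $\lambda_Na+O(h)$. With $m_{\max}=\max_{k\le K}|\widehat m_{kh}|$, summing the grid recursion gives

$$m_{\max}\ge|\widehat m_{Kh}|\ge Kh\,\lambda_Na-Ch-Cm_{\max}.$$

Since $Kh\ge T/2$, we obtain $m_{\max}\ge ca-Ch$.

Proposition 4.1 gives $\mathbb Ex_k=\widehat m_{kh}+O(h)$ and $\mathbb EX_{kh}=m_{kh}+O(h)$. By Appendix B.2, the latter also holds for the corrected SDE. This proves (i).

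**(ii) The first-order term.** Take $R(\theta)=\tanh\theta^{(1)}$. By (22), $x_1^{(1)}\ge0$ almost surely. Given the first coordinates of the perturbations, the other coordinates of $\xi$ are standard Gaussian. Thus $\Sigma$ is block diagonal, and $X^{(1)}$ solves a scalar SDE whose bounded continuous coefficients do not depend on $D$.

As $h\to0$, we have $\sup_{t\le h}|X^{(1)}_t|\to0$ in probability. By Itô's isometry, $X_h^{(1)}/h$ converges in law to $\mathcal N(b^{(1)}(0),\Sigma_{11}(0))$, which is nondegenerate by Lemma A.4. The test function $\max\{-x^{(1)},0\}$ then gives $\mathcal W_1(x_1,X_h)\ge ch$ for small $h$.

**(iii) Frequent ties.** Take $R(\theta)=\mathbf 1\{\theta^{(1)}>0\}$. Then $q(0)=2^{1-N}$, so $\Pr\{x_1=0\}\ge2^{1-N}$. As in (ii), $X^{(1)}$ solves a scalar SDE independent of $D$. Given its path, the other coordinates of $X_h$ are independent centered Gaussians of variance $h\int_0^h(1-q(X_t))\,dt$.

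After division by $h^2$, this variance converges in probability to $1-2^{1-N}\ge1/2$, uniformly in $D$. For small $h$ and large $D$, the law of large numbers gives $\Pr\{\|X_h\|\le h\sqrt D/2\}\le2^{-N}$. The 1-Lipschitz function $\max\{h\sqrt D/2-\|x\|,0\}$ now yields

$$\mathcal W_1(x_1,X_h)\ge2^{-N-1}h\sqrt D.\qquad\square$$
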